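# General-Sum Linear Quadratic Games Have a Computational Threshold: From Linear Convergence of Policy Gradient to Constant Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a stationary Nash equilibrium (NE) of a general-sum linear quadratic (LQ) game can be found efficiently, by policy optimization or by any other method. We answer this up to an absolute constant for two players who steer a stable system $x_{t+1}=Ax_t+u^1_t+u^2_t$ and differ only in their state costs $Q_1,Q_2$. The answer is governed by
$$\chi=\|A\|\cdot\|(Q_1-Q_2)(I+Q_1+Q_2)^{-1}\|.$$
If $\chi\le1/4$, the linear feedback NE is unique, and simultaneous natural policy gradient converges to it at a dimension-free linear rate. If $\chi$ may be as large as $17$, finding an $\varepsilon$-NE is PPAD-complete for a *constant* $\varepsilon$. This holds even when $\|A\|$ is an arbitrarily small constant and all eigenvalues of the cost matrices lie between two positive constants. It also survives perturbations of the game of constant operator norm. Hence well-conditioned general-sum LQ games admit no polynomial-time approximation scheme, unless PPAD is solvable in polynomial time.

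## 1 Introduction

Much of multi-agent reinforcement learning relies on policy optimization (PO), in which each agent improves a parametrized policy against the current policies of the others. Linear quadratic games are the standard model for analyzing these methods with continuous states and actions. For a single agent, policy gradient methods find the optimal linear controller despite nonconvexity (Fazel et al., 2018). A corresponding guarantee holds for two agents with opposite objectives (Zhang et al., 2019).

General-sum games are much less understood. Mazumdar et al. (2020) showed that the stationary points of the gradient dynamics are still equilibria, but that the dynamics can avoid them. Their examples concern one algorithm. They leave open whether another method finds an approximate equilibrium efficiently, and how much conflict between the objectives a learning method can tolerate.

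The hardness theory of finite games does not settle these questions, for two reasons. First, it obtains nonlinear gates from the constraints on mixed strategies. An LQ game has no constraints, and in the games studied here each stage is solved by one positive definite linear system. Second, a policy is a full matrix. If the variables of a hard problem are stored in some of its entries, the remaining entries may support equilibria that encode nothing. This is most serious at constant accuracy and bounded condition numbers, where the variables cannot be separated by giving each its own scale or frequency.

We overcome both difficulties by working with functions of matrices. We show that the equilibrium conditions can apply a prescribed continuous function to a symmetric block of the closed-loop matrix. An expander then removes the unwanted entries of that block, using a constant number of matrix operations. The construction needs only a constant amount of conflict between the players. Below a smaller constant, we prove that natural policy gradient converges.

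**Related Work.** Feedback equilibria of LQ games solve coupled Riccati equations (Başar and Olsder, 1999). Hambly et al. (2023) proved that natural policy gradient converges in finite-horizon general-sum games with sufficient noise. Plank and Zhang (2026) treated distributed policies through an approximate potential function. For the infinite horizon, Chu et al. (2026) obtained learning guarantees under a global stability assumption on the equilibrium, and Huang et al. (2025) gave parameter conditions under which the Riccati recursion converges. Salizzoni et al. (2025) related finite- and infinite-horizon equilibria, and Cavalagli et al. (2026) computed all equilibria of scalar games. These works give no computational lower bounds.

The closest hardness results concern finite stochastic games, where stationary equilibria are PPAD-hard to approximate (Daskalakis et al., 2023; Jin et al., 2023). Constant inapproximability for PPAD is due to Rubinstein (2018), and we reduce from the Pure-Circuit problem of Deligkas et al. (2022). Quadratic min-max problems are also PPAD-hard (Bernasconi et al., 2026), with box constraints and at inverse polynomial accuracy.

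Two of our tools come from quantum information. The averaging step adapts the construction of quantum expanders from Cayley graphs (Harrow, 2008). Separated families of such expanders were studied by Pisier (2014). Our use of second-order perturbation theory is in the spirit of the gadgets of Kempe et al. (2006).

**Contribution.** We prove two results that match up to an absolute constant: i) for $\chi\le1/4$, the NE is unique and single-loop natural policy gradient converges to it linearly, however large the costs are; ii) for $\chi\le17$, computing an NE is PPAD-complete, with the accuracy and all condition numbers fixed and only the dimension growing.

**Notation.** The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, $\preceq$ is the semidefinite order, and $\operatorname{Sym}(X)=(X+X^\top)/2$. For symmetric $Z$ and $f:\mathbb R\to\mathbb R$, the matrix $f(Z)$ is obtained by applying $f$ to the eigenvalues of $Z$. For a space divided into blocks, $\iota_j$ is the inclusion of block $j$, and $X_{ij}=\iota_i^\top X\iota_j$. A matrix is $O(\tau)$ if its operator norm is. Hidden constants never depend on the dimension.

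## 2 Background

Two players control the system
$$x_{t+1}=Ax_t+u^1_t+u^2_t,\qquad x_t,u^1_t,u^2_t\in\mathbb R^d,$$
and player $i$ minimizes $\sum_{t\ge0}\big(x_t^\top Q_ix_t+\|u^i_t\|^2\big)$. This is the standard general-sum LQ game with identity input matrices and identity control costs. Lower bounds for it therefore apply to the general model.

**Assumption 2.1.** The matrices satisfy $\|A\|\le1/2$ and $Q_1,Q_2\succeq I$.

A pair $K=(K_1,K_2)$ defines the stationary policies $u^i_t=-K_ix_t$ and the closed-loop matrix $F=A-K_1-K_2$. It is *stabilizing* if $F$ has spectral radius below one. In that case the cost of player $i$ is $x_0^\top P_ix_0$, where
$$P_i=Q_i+K_i^\top K_i+F^\top P_iF.\tag{2.1}$$

**Definition 2.2.** A stabilizing pair $K$ is an *$\varepsilon$-NE* if, from every $x_0$, neither player can reduce its cost by more than $\varepsilon\|x_0\|^2$ while the other keeps its policy. An *NE* is a $0$-NE.

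By the theory of the linear quadratic regulator, one linear gain is a best response for all $x_0$ simultaneously. The possible reduction is thus a positive semidefinite quadratic form in $x_0$, and Definition 2.2 bounds its norm. The expected reduction under $x_0\sim\mathcal N(0,I)$ is its trace. The same is true of the reduction in average cost under additive noise with identity covariance. An $\varepsilon$-equilibrium under either criterion is therefore an $\varepsilon$-NE, so our lower bound covers both.

We write
$$N=I+Q_1+Q_2,\qquad\Delta=Q_1-Q_2,\qquad\chi=\|A\|\,\|\Delta N^{-1}\|,$$
and call $\chi$ the *conflict index*. In the one-step game with terminal costs $Q_1,Q_2$, the equilibrium actions satisfy $u^1-u^2=-\Delta N^{-1}Ax$. Thus $\chi$ bounds how hard myopic players pull against each other.

Our reduction starts from **Pure-Circuit**. An instance consists of nodes and gates, and each node is an output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to each node, subject to the following rules.

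- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022).

## 3 Policy Gradient and Landscape

Let $\mathcal C_i(K)=\operatorname{tr}P_i$ and $\Sigma_K=\sum_{t\ge0}F^t(F^t)^\top$. The policy gradient of player $i$ is (Fazel et al., 2018; Mazumdar et al., 2020)
$$\nabla_{K_i}\mathcal C_i(K)=2E_i\Sigma_K,\qquad E_i=K_i-P_iF.$$
The first lemma, proved in §A.1, relates approximate stationarity to approximate equilibrium. It also bounds the costs at every approximate equilibrium, so no restriction on the size of the gains is needed.

**Lemma 3.1 (Stationarity and Equilibrium).** *Suppose Assumption 2.1 holds and $K$ is stabilizing.*

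*i) The pair $K$ is an $\varepsilon$-NE for $\varepsilon=\max_i\|P_i\|\|E_i\|^2$.*

*ii) If $K$ is an $\varepsilon$-NE with $\varepsilon\le1/100$, then $\|P_i\|\le3\|Q_i\|$ and $\|E_i\|^2\le4\varepsilon\|Q_i\|$.*

The coupled Riccati equations become simpler in the variables
$$M=I+P_1+P_2\succeq N\succeq3I,\qquad D=P_1-P_2.$$

**Lemma 3.2 (Sum and Difference Equations).** *Under Assumption 2.1, every NE has $F=M^{-1}A$ and $K_1-K_2=DF$, and satisfies*
$$M=N+\tfrac12\big(A^\top A-F^\top F+F^\top D^2F\big),\qquad D=\Delta+\operatorname{Sym}(A^\top DF).\tag{3.1}$$
*At an $\varepsilon$-NE with $\varepsilon\le1/100$, both equations hold up to $O(\sqrt\varepsilon)$ with $M^{-1}A$ in place of $F$. The hidden constant depends only on $\max_i\|Q_i\|$.*

The proof is in §A.2. The term $F^\top D^2F$ feeds a change in $M$ back into $M$. Our two theorems correspond to this feedback being contracting or amplifying.

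## 4 Policy Optimization Algorithm

Both players take natural gradient steps at the same time and with the same stepsize.

**Simultaneous Natural Policy Gradient:**
$$K_i'=K_i-\tfrac\eta2\nabla_{K_i}\mathcal C_i(K)\,\Sigma_K^{-1}=K_i-\eta E_i,\qquad i=1,2.\tag{4.1}$$

Each update uses only the player's own gradient and the state correlation matrix. We start from $K_1^{(0)}=K_2^{(0)}=A/2$, which does not depend on the costs. No projection or inner loop is used.

## 5 Convergence and Hardness Results

We begin with the tractable side, which is proved in §6.2.

**Theorem 5.1 (Linear Convergence).** *Suppose Assumption 2.1 holds and $\chi\le1/4$. Then the game has a unique NE $K^*$. For $0<\eta\le1/(\|N\|+1)$, every iterate $K^{(k)}$ of (4.1) is stabilizing and satisfies*
$$\|K_i^{(k)}-K_i^*\|\le3(1-\eta/3)^k.$$
*Moreover, $K^{(k)}$ is an $\varepsilon_k$-NE with $\varepsilon_k=\|N\|(1-\eta/3)^{2k}$.*

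Thus $O(\|N\|\log(\|N\|/\varepsilon))$ iterations suffice in any dimension. Since $N\succeq3I$ and $-N\preceq\Delta\preceq N$, each of the following implies $\chi\le1/4$:

- (a) $\|A\|\|Q_1-Q_2\|\le3/4$;
- (b) $\|A\|^2\|N\|\|N^{-1}\|\le1/16$;
- (c) $Q_1$ and $Q_2$ commute, and $\|A\|\le1/4$.

In cases (b) and (c), the two cost matrices may be arbitrarily far apart. Our main theorem, proved in §6.3, shows that no algorithm can enlarge the range of $\chi$ by more than a constant factor, unless PPAD is tractable.

**Theorem 5.2 (Constant Inapproximability).** *For every rational $\alpha\in(0,1/2]$ there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-NE is PPAD-complete for games with rational entries that satisfy*
$$\|A\|=\alpha,\qquad\tfrac98I\preceq Q_i\preceq\frac{10^4}{\alpha^2}I,\qquad\|Q_1-Q_2\|\le\frac{61}\alpha,\qquad\chi\le17.\tag{5.1}$$
*The problem stays PPAD-hard if the solver may instead return any game satisfying Assumption 2.1 whose three matrices are within $\varepsilon$ of the given ones in operator norm, together with an $\varepsilon$-NE of that game.*

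The constant accuracy does not come from rescaling, since the control costs are normalized and the state costs are bounded. Unless PPAD is solvable in polynomial time, the theorem excludes every running time $d^{\,g(1/\varepsilon,\|Q_1\|,\|Q_2\|)}$, for any function $g$. In particular, it excludes guarantees of the kind known for a single agent. Trajectories can be simulated from the model, so the same conclusion applies to model-free methods, under the corresponding assumption on randomized algorithms.

The bounds (5.1) show that conditions (a) and (b) are also tight up to absolute constants, at every scale of $\|A\|$. The last assertion shows that the hard games are not degenerate. For $\alpha<1/2$, each is surrounded by a ball of games, of dimension-independent radius, whose equilibria all solve the same Pure-Circuit instance.

## 6 Proofs of Main Results

### 6.1 Auxiliary Lemmas

The first lemma approximates the projection onto block-scalar matrices by a constant number of conjugations.

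**Lemma 6.1 (Averaging).** *For every $\theta\in(0,1)$ there is an integer $r$ with the following property. Given a finite set $\mathcal V$, one can compute in time polynomial in $|\mathcal V|$ an integer $m$ and $m\times m$ signed permutation matrices $O_{a,v}$, for $1\le a\le r$ and $v\in\mathcal V$, such that*
$$\Big\|\frac1r\sum_aO_{a,u}XO_{a,v}^\top-\mathbb 1_{\{u=v\}}\frac{\operatorname{tr}X}mI\Big\|_F\le\theta\|X\|_F$$
*for all $u,v\in\mathcal V$ and $X\in\mathbb R^{m\times m}$.*

*Proof.* We use the following consequence of Selberg's theorem (Lubotzky, 1994, Theorem 4.4.2). The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$, for $p$ prime, with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$, have spectral gap at least an absolute constant.

Let $h$ be the least power of two above $|\mathcal V|$. Choose the least prime $p\ge10h/\theta$, and set $m=p+1$. The group permutes the $m$ points of the projective line, and hence acts on $\mathbb R^{m\times m}$ by conjugation. The action on points is 2-transitive, so the invariant matrices are spanned by $I$ and $\mathbf 1\mathbf 1^\top-I$. Let $\mathcal P$ be the orthogonal projection onto this span.

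Let $\mathcal A$ average the conjugations over all lazy walks of a fixed length. Every irreducible representation occurs in the regular representation. The spectral gap therefore gives $\|\mathcal A-\mathcal P\|\le\theta/3$ for a length that depends only on $\theta$.

Assign to the elements of $\mathcal V$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $h$. Repeat each row periodically to obtain $c_v\in\{\pm1\}^m$. Then $|\langle c_v,\mathbf 1\rangle|\le h$, and $|\langle c_u,c_v\rangle|\le h$ for $u\ne v$. Put $\mathcal S_{uv}(X)=\operatorname{diag}(c_u)X\operatorname{diag}(c_v)$. The map $\mathcal P\mathcal S_{uv}\mathcal P$ multiplies the orthogonal matrices $I$ and $\mathbf 1\mathbf 1^\top-I$ (orthogonal in the trace inner product) by
$$\frac{\langle c_u,c_v\rangle}m\qquad\text{and}\qquad\frac{\langle c_u,\mathbf 1\rangle\langle c_v,\mathbf 1\rangle-\langle c_u,c_v\rangle}{m(m-1)},$$
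respectively. The first factor equals one if $u=v$. In all other cases these factors have absolute value at most $\theta/3$. Hence $\mathcal A\mathcal S_{uv}\mathcal A$ is within $\theta$ of the required map. It has the stated form with $O_{a,v}=\Pi\operatorname{diag}(c_v)\Pi'$, where $a$ indexes pairs of walks and $\Pi,\Pi'$ are their permutation matrices. ∎

The second lemma provides polynomials whose scaled Horner evaluation has bounded intermediate values, whatever the degree.

**Lemma 6.2 (Stable Horner Evaluation).** *Let $f:[0,1]\to[-c,c]$ be continuous and vanish on $[0,1/5]$, and let $\nu\in(0,1]$. There is a rational polynomial $p(y)=\sum_{k=1}^\ell p_ky^k$ with $|p-f|\le\nu$ on $[0,1]$ and $|p_k|\le(c+1)5^k$, whose tails*
$$p^{[j]}(y)=10^{-j}\sum_{k>j}p_ky^{k-j}$$
*satisfy $|p^{[j]}(y)|\le3(c+1)(4/5)^j$ for all $j\ge0$ and $y\in[0,1]$.*

*Proof.* Mergelyan's theorem (Rudin, 1987, Theorem 20.5) concerns compact subsets of $\mathbb C$ with connected complement. It states that a continuous function on such a set, holomorphic in its interior, is a uniform limit of polynomials. Apply it on $\{|z|\le1/5\}\cup[0,1]$, with $f$ extended by zero to the disc.

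Take real parts of the coefficients, remove the constant term, and round to rationals. If the initial approximation is accurate enough, the resulting $p$ is within $\nu$ of $f$ on the whole set. Cauchy's estimate gives the bound on $p_k$.

For $y\le1/8$, this bound gives $|p^{[j]}(y)|\le\frac53(c+1)2^{-j}$. For $y\ge1/8$, write
$$p^{[j]}(y)=(10y)^{-j}p(y)-10^{-j}\sum_{k=1}^jp_ky^{k-j}.$$
The two terms are bounded by $(c+1)(4/5)^j$ and $\frac53(c+1)(4/5)^j$. ∎

### 6.2 Proof of Theorem 5.1

Let $\alpha=\|A\|$. If $\alpha=0$, Lemmas 3.1 and 3.2 show that the initial pair $K=0$ is the unique NE. Assume $\alpha>0$. For a stabilizing pair, define
$$J=K_1-K_2,\qquad\Gamma=DM^{-1},\qquad\omega=\alpha\|\Gamma\|.$$
We use the identities
$$\Gamma=\Delta N^{-1}\big(I-(M-N)M^{-1}\big)+(D-\Delta)M^{-1},\tag{6.1}$$
$$\Gamma'-\Gamma=\big(D'-D-\Gamma(M'-M)\big)M'^{-1},\tag{6.2}$$
where primes refer to a second stabilizing pair.

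**Bounds Along the Iteration:**

Set
$$G=E_1+E_2=A-MF,\qquad H=E_1-E_2=J-DF,\qquad\Theta=J-\Gamma A.$$
Then $H=\Theta+\Gamma G$, and the update (4.1) reads $F'=F+\eta G$ and $J'=J-\eta H$. Let $a=\|G\|/\alpha$ and $b=\|\Theta\|$. We prove by induction that
$$\|F\|\le\alpha/3,\qquad\|J\|\le1,\qquad a\le1,\qquad a+b\le3/2.\tag{6.3}$$

Suppose the first three bounds hold. Adding and subtracting the equations (2.1) gives
$$\begin{aligned}M&=N+\tfrac12(A-F)^\top(A-F)+\tfrac12J^\top J+F^\top(M-I)F,\\D&=\Delta+\operatorname{Sym}\big((A-F)^\top J\big)+F^\top DF.\end{aligned}\tag{6.4}$$
Since $\|MF\|\le2\alpha$, we have $\|M-N\|\le\frac{14}9\alpha^2+\frac12\le1$ and $\|DF\|\le2\omega$. By (6.1),
$$\omega\le\tfrac43\chi+\tfrac{\alpha^2}9(4+2\omega)\le\tfrac49+\tfrac\omega{18},$$
so $\omega\le1/2$. The initial pair has $F=J=0$, $a=1$, and $b\le\omega$. It therefore satisfies (6.3).

Now assume (6.3). The stepsize condition gives $0\preceq I-\eta M\preceq(1-3\eta)I$. From
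$$F'=(I-\eta M)F+\eta A,\qquad J'=(1-\eta)J+\eta DF,$$
we obtain $\|F'\|\le\alpha/3$ and $\|J'\|\le1$. In particular, the next pair is stabilizing. Also $MF'=A-(I-\eta M)G$, so $\|DF'\|\le1$. Finally, $\|H\|\le b+a/2$.

**Contraction of the Residuals:**

Subtracting (6.4) for the two consecutive pairs, and using $(M-I)F=A-F-G$, yields
$$\begin{aligned}M'-M={}&F'^\top(M'-M)F'+\eta\operatorname{Sym}\big(G^\top(A-F)\big)\\&-\eta G^\top\big(2I-\eta(M-\tfrac12I)\big)G-\tfrac\eta2\operatorname{Sym}\big(H^\top(J+J')\big),\\D'-D={}&F'^\top(D'-D)F'-\eta\operatorname{Sym}\big((A-F')^\top H+G^\top J\big)+\eta\big(G^\top DF'+F^\top DG\big).\end{aligned}$$
Since $\|F'\|^2\le1/36$ and $\alpha\le1/2$, the preceding bounds imply
$$\|M'-M\|\le\tfrac{36}{35}\eta\big(\tfrac43a+b\big),\qquad\alpha\|D'-D\|\le\tfrac{36}{35}\eta\big(\tfrac{11}{12}a+\tfrac13b\big).\tag{6.5}$$
The residuals evolve according to
$$G'=(I-\eta M)G-(M'-M)F',\qquad\Theta'=(1-\eta)\Theta-\eta\Gamma G-(\Gamma'-\Gamma)A.$$
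With (6.2), this gives
$$\begin{aligned}a'&\le(1-3\eta)a+\tfrac13\|M'-M\|,\\b'&\le(1-\eta)b+\tfrac\eta2a+\tfrac\alpha3\|D'-D\|+\tfrac16\|M'-M\|.\end{aligned}$$
Substituting (6.5), we find $a'\le1-3\eta+\frac{24}{35}\eta\le1$ and
$$a'+b'\le\big(1-\tfrac32\eta\big)a+\big(1-\tfrac{13}{35}\eta\big)b\le(1-\eta/3)(a+b).$$
This completes the induction.

At iteration $k$ we therefore have $\|E_i\|\le(a+b)/2\le(1-\eta/3)^k$. Since $\|P_i\|\le\|N\|$, Lemma 3.1 gives the stated $\varepsilon_k$. The steps $\eta E_i$ are summable, so the iterates converge at the stated rate. The limit has $\|F\|\le1/6$ and $E_1=E_2=0$, and is an NE.

**Uniqueness:**

Consider any NE. By Lemma 3.2, $J=\Gamma A$, so $\|J\|\le\omega$. Equations (3.1) give $\|M-N\|\le(\frac14+\omega^2)/2$ and $\|D-\Delta\|\le\alpha\omega$. Because $0\preceq M-N\preceq M$,
$$\|(M-N)M^{-1}\|\le\big(\|M-N\|/3\big)^{1/2}\le\tfrac14+\tfrac\omega2.$$
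Then (6.1) gives $\omega\le\frac14(\frac54+\frac\omega2)+\frac\omega{12}$, so $\omega\le1/2$ at every NE.

For two equilibria, (3.1) gives $\|D'-D\|\le\alpha\|J'-J\|$. Hence (6.2) implies $\|J'-J\|\le\|M'-M\|/5$. Also $\|F'-F\|\le\|M'-M\|/18$. Using (3.1) once more,
$$\|M'-M\|\le\tfrac12\|J'-J\|+\tfrac16\|F'-F\|\le\tfrac12\|M'-M\|.$$
Thus $M'=M$, $F'=F$, and $J'=J$, and the equilibria coincide. ∎

### 6.3 Proof of Theorem 5.2

Membership in PPAD is shown in §A.3. Hardness follows from three reductions. We first encode a circuit in one matrix equation with a constant number of terms. We then move all coefficient matrices to one side of the unknown. Finally, we realize the resulting equation as an equilibrium condition.

**From Circuits to a Matrix Equation:**

**Lemma 6.3 (Two-Sided Equation).** *There are an integer $r$ and a continuous function $\varphi:\mathbb R\to[0,1]$ with the following property. From a Pure-Circuit instance one can compute, in polynomial time, signed permutation matrices $U_1,\dots,U_{2r}$ and an integer diagonal matrix $0\preceq B\preceq9I$. If a symmetric $S$ satisfies*
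$$\Big\|S-B-\frac1r\sum_{a=1}^{2r}U_a\varphi(S)U_a^\top\Big\|\le\frac1{240},\tag{6.6}$$
*then any rational matrix within $1/100$ of $\varphi(S)$ yields a solution of the instance in polynomial time.*

*Proof.* We may assume that each node is used as an input at most once. To arrange this, distribute each node through a tree of PURIFY gates. The trees copy the values $0$ and $1$, so a solution of the new instance restricts to a solution of the old one.

Each gate has two input-to-output wires. Color them $1$ and $2$. If a wire of color $i$ enters $v$, let $\pi_i(v)$ be its source. Add a dummy copy of each node, and send each original node without such a wire to its copy. The resulting map $\pi_i$ is injective. Extend it to a permutation of the enlarged node set $\mathcal V$.

Give type $t(v)=0$ to outputs of NOR gates, types $1$ and $2$ to the two outputs of PURIFY gates, and type $3$ to dummies. Write $[\cdot]$ for truncation to $[0,1]$. For $s\in[0,2]$, define
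$$\varphi(s)=[2-4s],\quad\varphi(3+s)=[4s-1],\quad\varphi(6+s)=[4s-\tfrac52],\quad\varphi(9+s)=0.$$
Interpolate linearly in the gaps, and extend by constants. The function $\varphi$ is $4$-Lipschitz.

Apply Lemma 6.1 with $\theta=1/240$, and use one block of size $m$ per node. Let $O_a$ be block diagonal with blocks $O_{a,v}$. Let $\Pi_i$ be the block permutation with $(\Pi_iX\Pi_i^\top)_{uv}=X_{\pi_i(u)\pi_i(v)}$. Take the $2r$ matrices $O_a\Pi_i$ as the $U_a$, and set $B_{vv}=3t(v)I$.

Suppose (6.6) holds, and put
$$X=\varphi(S),\qquad x_v=\tfrac1m\operatorname{tr}X_{vv}\in[0,1],\qquad s_v=3t(v)+x_{\pi_1(v)}+x_{\pi_2(v)}.$$
Each block column of $\sum_i\Pi_iX\Pi_i^\top$ has Frobenius norm at most $2\sqrt m$. Applying Lemma 6.1 to its blocks gives
$$\|(S-s_vI)\iota_v\|_F\le\big(2\theta+\tfrac1{240}\big)\sqrt m=\sqrt m/80.$$
The Lipschitz bound implies $(X-\varphi(s_v)I)^2\preceq16(S-s_vI)^2$. By the Cauchy–Schwarz inequality,
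$$|x_v-\varphi(s_v)|\le1/20\qquad\text{for every }v.$$

A matrix within $1/100$ of $X$ gives estimates $\hat x_v$ within $1/100$ of $x_v$. Decode $\hat x_v\le0.1$ as $0$, decode $\hat x_v\ge0.9$ as $1$, and decode all other values as $\bot$. Whenever $\varphi(s_v)\in\{0,1\}$, node $v$ is decoded as that value. Dummies have $x_v\le0.05$.

If all inputs of a gate are decoded as $0$, then $x_{\pi_1(v)}+x_{\pi_2(v)}\le0.22$ at each of its outputs $v$. If some input is decoded as $1$, this sum is at least $0.89$. In both cases $\varphi$ gives the required outputs. Finally, let $u$ be the input of a PURIFY gate. If $x_u\ge1/2$, its first output is decoded as $1$. Otherwise the sum at its second output is at most $0.55$, and that output is decoded as $0$. All gates are satisfied. ∎

**From Two-Sided to One-Sided Coefficients:**

**Lemma 6.4 (One-Sided Equation).** *There are $\delta>0$ and continuous, compactly supported functions $f_1,\dots,f_s$ with the following property. From a Pure-Circuit instance one can compute, in polynomial time, rational square matrices $V_1,\dots,V_s$ of norm at most one, such that every rational symmetric $Z$ with*
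$$\Big\|Z-\operatorname{Sym}\sum_{i=1}^sV_if_i(Z)\Big\|\le\delta\tag{6.7}$$
*yields a solution of the instance in polynomial time.*

*Proof.* Take the data of Lemma 6.3 and let $w=2r+1$. Consider the following directed graph on $\{0,\dots,w\}$. Each edge $e$ carries an orthogonal matrix $U_e$ and a bounded continuous function $\varphi_e$.

| Edge $e$ | $U_e$ | $\varphi_e(z)$ |
|---|---|---|
| $w\to a$, for $1\le a\le2r$ | $U_a$ | $\varphi(z)$ |
| $a\to0$, for $1\le a\le2r$ | $I$ | $[z]/r$ |
| $0\to w$ | $I$ | $2[z/2]-2$ |

Any two vertices are joined by at most one edge. For every edge $e=(j\to l)$ we have $(j-l)\varphi_e\ge0$, so we may define $g_e=\sqrt{(j-l)\varphi_e}$. Set $B_w=B+2I$, and $B_j=0$ for $j<w$.

Let $\tau>0$ be a small rational constant. For $e=(j\to l)$ and $h\in\{\varphi_e,g_e\}$, define $h^\tau(z)=h((z-j)/\tau^2)$ when $|z-j|\le1/4$. Set $h^\tau(z)=0$ when $|z-j|\ge1/2$, and interpolate linearly in between. Use one block of the size of $B$ for each vertex, and let $\Lambda=\sum_jj\,\iota_j\iota_j^\top$. We require the following equation to hold up to error $\delta=\tau^3$:
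$$Z=\Lambda+\tau^2\iota_wB_w\iota_w^\top+\sum_{e=(j\to l)}\Big(2\tau\operatorname{Sym}\big(\iota_lU_e\iota_j^\top g_e^\tau(Z)\big)-\tau^2\varphi_e^\tau(Z)\Big).\tag{6.8}$$

After rescaling by fixed constants, this has the form (6.7) with bounded continuous $f_i$ that do not depend on the instance. Every solution has $\|Z\|\le\delta+\sum_i\sup|f_i|$. We may therefore multiply the $f_i$ by a $[0,1]$-valued cutoff equal to one on this range, without changing the solutions. This gives compact support.

Let $Z$ be a solution and put $T=Z-\Lambda$. Hidden constants below do not depend on $\tau$. Since $T=O(\tau)$, Weyl's inequality splits the spectrum of $Z$ into clusters within $O(\tau)$ of $0,\dots,w$, each of the size of one block. Let the columns of $R_j$ be an orthonormal basis of the eigenspace of cluster $j$, and write $R_{lj}=\iota_l^\top R_j$. By polar decomposition, we may choose the basis so that $R_{jj}\succeq0$. Define the symmetric matrix $S_j$ by
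$$ZR_j=R_j(jI+\tau^2S_j).$$
Then $\tau^2S_j=O(\tau)$, and block row $l$ of this equation is
$$(j-l)R_{lj}+\tau^2R_{lj}S_j=\sum_iT_{li}R_{ij}.$$
For $l\ne j$ this gives $R_{lj}=O(\tau)$. Orthonormality then gives $R_{jj}=I+O(\tau^2)$. Substituting back,
$$R_{lj}=\frac{T_{lj}}{j-l}+O(\tau^2)\quad(l\ne j),\qquad\tau^2S_l=T_{ll}+\sum_{j\ne l}\frac{T_{lj}T_{jl}}{l-j}+O(\tau^3).\tag{6.9}$$

For $e=(j\to l)$ we have exactly $g_e^\tau(Z)=R_jg_e(S_j)R_j^\top$, and likewise for $\varphi_e$. With $C_e=U_eg_e(S_j)$, equation (6.8) becomes
$$T=\tau^2\iota_wB_w\iota_w^\top+\sum_{e=(j\to l)}\Big(2\tau\operatorname{Sym}\big(\iota_lC_eR_j^\top\big)-\tau^2\iota_j\varphi_e(S_j)\iota_j^\top\Big)+O(\tau^3).$$
Hence $T_{lj}=\tau C_e+O(\tau^2)$ along an edge, while $T_{lj}=O(\tau^2)$ for nonadjacent vertices. Note that
$$C_eC_e^\top=(j-l)U_e\varphi_e(S_j)U_e^\top,\qquad C_e^\top C_e=(j-l)\varphi_e(S_j).$$

We now collect terms in the second formula of (6.9), up to $O(\tau^3)$. An edge $e=(j\to l)$ entering $l$ contributes $2\tau^2U_e\varphi_e(S_j)U_e^\top$ to $T_{ll}$, and $-\tau^2U_e\varphi_e(S_j)U_e^\top$ to the sum. An edge $e$ leaving $l$ contributes $-\tau^2\varphi_e(S_l)$ to $T_{ll}$ and $\tau^2\varphi_e(S_l)$ to the sum, and these cancel. Therefore
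$$S_l=B_l+\sum_{e=(j\to l)}U_e\varphi_e(S_j)U_e^\top+O(\tau).$$

In particular, $S_a=U_a\varphi(S_w)U_a^\top+O(\tau)$ for $1\le a\le2r$. Its spectrum is within $O(\tau)$ of $[0,1]$, so truncation changes it by $O(\tau)$. It follows that $S_0=\frac1r\sum_aU_a\varphi(S_w)U_a^\top+O(\tau)$, with spectrum within $O(\tau)$ of $[0,2]$. Thus $S_w=B+S_0+O(\tau)$. For a small enough constant $\tau$, the matrix $S_w$ satisfies (6.6).

Finally, for $e=(w\to1)$, the $(w,w)$ block of $\varphi_e^\tau(Z)$ equals $\varphi(S_w)+O(\tau^2)$. Replace $\varphi_e^\tau$ by a fixed rational polynomial that approximates it on $[-1,w+1]$. This computes a matrix within $1/100$ of $\varphi(S_w)$ in polynomial time, and Lemma 6.3 applies. ∎

**Construction of the Game:**

Fix $\alpha$, and take $V_i\in\mathbb Q^{n\times n}$, $f_i$, and $\delta$ from Lemma 6.4. Let $\beta=15\alpha/4$, and let $\nu>0$ be a small rational constant. From now on, hidden constants may depend on $\alpha$ and the $f_i$, but not on $\nu$, $\varepsilon$, or the degree $\ell$ chosen next.

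For small $\nu$, the function $y\mapsto f_i((1-4y)/(\beta\nu))$ vanishes on $[0,1/5]$. Let $p_i(y)=\sum_{k=1}^\ell p_{i,k}y^k$ be its approximation from Lemma 6.2, with a common degree bound $\ell$. These finitely many polynomials do not depend on the instance and are built into the reduction. Let $W\in\mathbb Q^{\ell n\times n}$ have the blocks
$$W_j=-6\nu\,10^{-j}\sum_ip_{i,j+1}V_i,\qquad0\le j<\ell.$$
Then $W_j=O(\nu2^{-j})$, so $W=O(\nu)$.

The state space has four blocks, of dimensions $n$, $\ell n$, $\ell n$, and $(\ell+1)n$. Define three isometries into the fourth block:
$$L_0z=(z,0,\dots,0),\qquad L_1(z_0,\dots,z_{\ell-1})=(z_0,\dots,z_{\ell-1},0),$$
$$L_2(z_0,\dots,z_{\ell-1})=(0,z_0,\dots,z_{\ell-1}).$$
The only nonzero blocks of $A$ are $A_{11}=\alpha I$ and $A_{32}=\alpha I$. The matrix $\Delta$ is symmetric, and its only nonzero blocks are
$$\Delta_{41}=L_0,\qquad\Delta_{42}=\frac{60}\alpha L_1,\qquad\Delta_{43}=-\frac8\alpha L_2$$
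and their transposes. Finally, set
$$M^\circ=\begin{pmatrix}4I&W^\top&0&0\\W&(4+\alpha^2/32)I&0&0\\0&0&4I&0\\0&0&0&10^4\alpha^{-2}I\end{pmatrix},$$
and define $N=M^\circ-\frac12A^\top A$, $Q_1=\frac12(N-I+\Delta)$, and $Q_2=\frac12(N-I-\Delta)$.

We check (5.1). Clearly $\|A\|=\alpha$, and $\|\Delta\|^2\le1+3664/\alpha^2\le(61/\alpha)^2$. Take $\nu$ small enough that $\|W\|\le1/8$. Then $N\succeq\frac{15}4I$, so $\chi\le61\cdot\frac4{15}<17$. The matrix $N-\frac{13}4I$ is at least $\frac12I$ on the first three blocks and at least $2\|\Delta\|^2I$ on the fourth. A Schur complement gives $N-\frac{13}4I\pm\Delta\succeq0$, that is, $Q_i\succeq\frac98I$. The upper bound on $Q_i$ follows from $\|N\|\le10^4/\alpha^2$.

**Analysis of the Equilibria:**

Consider any $\varepsilon$-NE with $\varepsilon\le1/100$. In the rest of the proof, $F$ denotes $M^{-1}A$, and $\approx$ denotes equality up to $O(\sqrt\varepsilon)$. By Lemma 3.2,
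$$M\approx M^\circ+\tfrac12\big(F^\top D^2F-F^\top F\big),\qquad D\approx\Delta+\operatorname{Sym}(A^\top DF).\tag{6.10}$$
The same relations hold if $M$ and $D$ come from an $\varepsilon$-NE of a perturbed game as in the theorem. The argument below therefore covers both assertions.

Set $Y=(M^{-1})_{11}$ and $\Psi=(M^{-1})_{21}$. Denote the $n\times n$ blocks of $\Psi$ by $\Psi_0,\dots,\Psi_{\ell-1}$, and put $\Psi_\ell=0$. Whatever the equilibrium is, $Y$ is exactly symmetric and its spectrum lies in $[0,1]$. This is why bounds for polynomials on an interval will control all equilibria.

Block columns $3$ and $4$ of $A$ vanish, and hence so do those of $F$. By (6.10), these columns of $M$ agree with those of $M^\circ$ up to $O(\sqrt\varepsilon)$. Thus $M^{-1}\iota_3\approx\iota_3/4$ and $M^{-1}\iota_4\approx10^{-4}\alpha^2\iota_4$. By the symmetry of $M^{-1}$,
$$F\approx\alpha\begin{pmatrix}Y&0&0&0\\\Psi&0&0&0\\0&I/4&0&0\\0&0&0&0\end{pmatrix}.$$

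The fourth block row of $A$ vanishes, and that of $F$ vanishes approximately. Hence $A^\top\Delta F\approx0$, and $D-\Delta\approx\operatorname{Sym}(A^\top(D-\Delta)F)$. Since $\|A\|\|F\|\le1/12$, we conclude that $D\approx\Delta$. Up to $O(\sqrt\varepsilon)$, the matrix $DF$ therefore has only two nonzero blocks:
$$(DF)_{41}\approx\alpha L_0Y+60L_1\Psi,\qquad(DF)_{42}\approx-2L_2.$$
Substitute these into (6.10), using $L_2^\top L_0=0$ and $L_0^\top L_1\Psi=\Psi_0$. This gives
$$\begin{aligned}M_{22}&\approx6I,\\M_{21}&\approx W-60L_2^\top L_1\Psi,\\M_{11}&\approx4I+60\alpha\operatorname{Sym}(Y\Psi_0)+\tfrac12(3600-\alpha^2)\Psi^\top\Psi.\end{aligned}\tag{6.11}$$

The $(2,1)$ block of $MM^{-1}=I$ gives $M_{21}Y+M_{22}\Psi\approx0$. Block $j$ of $L_2^\top L_1\Psi$ is $\Psi_{j+1}$, so
$$\Psi_j\approx\Big(10\Psi_{j+1}+\nu10^{-j}\sum_ip_{i,j+1}V_i\Big)Y.$$
This is Horner's rule. The matrices $\nu\sum_iV_ip_i^{[j]}(Y)$ satisfy the same recursion exactly and vanish at $j=\ell$. Since $\|Y\|\le1$,
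$$\sum_{j<\ell}\Big\|\Psi_j-\nu\sum_iV_ip_i^{[j]}(Y)\Big\|=O(10^\ell\sqrt\varepsilon).$$
Choose $\varepsilon$ so that $10^\ell\sqrt\varepsilon\le\nu^2$. The tail bounds in Lemma 6.2 are summable, so
$$\Psi=O(\nu),\qquad M_{21}=O(\nu),\qquad\Psi_0=\nu\sum_iV_ip_i(Y)+O(\nu^2).\tag{6.12}$$

The $(1,1)$ block of $MM^{-1}=I$ gives $M_{11}Y+M_{21}^\top\Psi\approx I$. By (6.11) and (6.12),
$$4Y+60\alpha\operatorname{Sym}(Y\Psi_0)\,Y=I+O(\nu^2).$$
This first shows that $Y=I/4+O(\nu)$, and then that $I-4Y=\beta\operatorname{Sym}(\Psi_0)+O(\nu^2)$. Define
$$Z=\frac{I-4Y}{\beta\nu}.$$
By the choice of the polynomials, $\|p_i(Y)-f_i(Z)\|\le\nu$. Hence (6.12) gives
$$Z=\operatorname{Sym}\sum_iV_if_i(Z)+O(\nu).$$

Fix $\nu$ so that this error is at most $\delta$. This fixes $\ell$ and then $\varepsilon$, as constants that depend only on $\alpha$. The game is computable in polynomial time. From a rational $\varepsilon$-NE, the rational matrix $Z$ is obtained by solving linear systems. By Lemma 6.4, it yields a solution of the Pure-Circuit instance. ∎

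## 7 Concluding Remarks

For LQ games with shared actuators, one index separates two regimes. When it is small, simultaneous natural policy gradient converges linearly. When it is larger by a constant factor, even a constant-accuracy equilibrium is PPAD-hard to find. The difficulty comes from stationarity, since every finite-horizon version of these games is solved by backward induction with one positive definite linear system per stage.

Several questions remain. The constants $1/4$ and $17$ do not meet, and the constant $\varepsilon$ in Theorem 5.2 is small and not explicit. Theorem 5.1 uses shared actuators and a prescribed initial pair, so a comparable index for general input matrices would be useful. It is also open whether hardness persists when each player may lose $\varepsilon d$ in expected cost, or when the equilibrium policies may be nonlinear.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.1

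We use the cost difference argument of Fazel et al. (2018), whose two-player form appears in Zhang et al. (2019). Suppose player $i$ plays $-K_ix+z$ at state $x$ and then returns to $K_i$. By (2.1), its cost changes by
$$z^\top(I+P_i)z-2z^\top E_ix.\tag{A.1}$$
The minimum over $z$ is $-x^\top E_i^\top(I+P_i)^{-1}E_ix$.

For i), consider a deviation with cost $c\le x_0^\top P_ix_0$. Since $Q_i\succeq I$, its trajectory satisfies $\sum_t\|x_t\|^2\le c$, and so $x_t\to0$. Summing (A.1) along the trajectory gives
$$c-x_0^\top P_ix_0\ge-\|E_i\|^2\sum_t\|x_t\|^2\ge-\|E_i\|^2\|P_i\|\|x_0\|^2.$$

For ii), the best one-step deviation shows that $\|(I+P_i)^{-1/2}E_i\|\le\sqrt\varepsilon$. Since $MF=A-E_1-E_2$ and $M\succeq I+P_i$,
$$\|M^{1/2}F\|\le\frac1{2\sqrt3}+2\sqrt\varepsilon\le\frac12.$$
Hence $\|F^\top P_iF\|\le1/4$, and $K_i=P_iF+E_i$ has norm at most $0.6(1+\|P_i\|)^{1/2}$. Equation (2.1) now gives
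$$\|P_i\|\le\|Q_i\|+0.36(1+\|P_i\|)+0.25.$$
As $\|Q_i\|\ge1$, we obtain $\|P_i\|\le3\|Q_i\|$. It follows that $\|E_i\|^2\le\varepsilon(1+\|P_i\|)\le4\varepsilon\|Q_i\|$. ∎

### A.2 Proof of Lemma 3.2

At an NE, Lemma 3.1 gives $K_i=P_iF$. Hence $MF=A$ and $K_1-K_2=DF$, and (2.1) becomes
$$P_i=Q_i+F^\top(P_i+P_i^2)F.\tag{A.2}$$
Direct expansion shows that
$$(P_1+P_1^2)+(P_2+P_2^2)=\tfrac12(M^2-I+D^2),\qquad(P_1+P_1^2)-(P_2+P_2^2)=\operatorname{Sym}(MD).$$
Adding and subtracting the equations (A.2), and using $MF=A$, proves (3.1).

At an $\varepsilon$-NE, Lemma 3.1 bounds $P_i$ and gives $E_i=O(\sqrt\varepsilon)$. Thus $F-M^{-1}A$ and $K_i-P_iM^{-1}A$ are $O(\sqrt\varepsilon)$. Equation (A.2) then holds up to $O(\sqrt\varepsilon)$ with $M^{-1}A$ in place of $F$, and the same algebra applies. ∎

### A.3 Membership in PPAD

Let $q\ge\max_i\|Q_i\|$ be rational, and let $\mathcal K$ be the compact convex set of symmetric pairs $X=(X_1,X_2)$ with $I\preceq X_i\preceq3qI$. Define
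$$F(X)=(I+X_1+X_2)^{-1}A,\qquad\mathcal T_i(X)=Q_i+F(X)^\top(X_i+X_i^2)F(X).$$
Since $\|X_i^{1/2}F(X)\|^2\le1/12$, we have $I\preceq\mathcal T_i(X)\preceq(q+(1+3q)/12)I$. Thus $\mathcal T$ maps $\mathcal K$ into itself, and its Lipschitz constant is polynomial in $q$.

The Frobenius projection onto $\mathcal K$ truncates eigenvalues. It is nonexpansive and can be approximated in polynomial time. Composing it with $\mathcal T$ gives a Lipschitz self-map of a cube that can be approximated in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). After projecting and rounding, we obtain a rational $X\in\mathcal K$ with $\|\mathcal T_i(X)-X_i\|\le\xi$, for a prescribed $\xi\in(0,1/2]$.

Set $K_i=X_iF(X)$. Its closed-loop matrix is $F=F(X)$, of norm at most $1/6$. By (2.1),
$$P_i-X_i=F^\top(P_i-X_i)F+\mathcal T_i(X)-X_i,$$
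so $\|P_i-X_i\|\le2\xi$. Therefore $\|P_i\|\le4q$, and $E_i=(X_i-P_i)F$ has norm at most $\xi$. Choosing $4q\xi^2\le\varepsilon$ makes $K$ an $\varepsilon$-NE by Lemma 3.1. ∎
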